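# SUMS OF SQUARES MEASURE THE VOLUMES OF MOST SWAP-OPTIMAL K-MEANS CELLS IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wong's hybrid clustering method infers the volume of a k-means cell in $p$ dimensions from the $(p/2)$th power of its mean squared radius. We ask what becomes of this device when $p$ is large. Take $N$ observations from a continuous positive density on a convex body, and let $k\to\infty$ with $k=o(N/\log N)$. Consider any k-means partition that cannot be improved by exchanging one mean for one observation. In the limit $N\to\infty$, the density estimate formed from the cluster counts and sums of squares, suitably normalized, has $L^1$ error at most $Cp^{-1/5}$, where $C$ is an absolute constant. The total sum of squares is within a factor $1+Cp^{-6/5}$ of its global minimum. For large $p$, a median-smoothed hybrid algorithm separates high density clusters divided by a valley of relative depth exceeding $Cp^{-1/5}$.

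KEY WORDS: Hybrid clustering; K-means; Local search; Density estimation; Voronoi cells; High dimensions.

## 1. INTRODUCTION

Let $x_1,\dots,x_N$ be independent observations with density $f$ on $\mathbb R^p$. The high density clusters of $f$ are the connected components of its upper level sets (Hartigan 1975). To find them, Wong (1980) divides the sample into $k$ clusters by k-means, estimates the density from these clusters, and joins them by single linkage. If cluster $i$ has size $n_i$, mean $\bar x_i$ and within cluster sum of squares $WSS_i$, its volume is taken proportional to $(WSS_i/n_i)^{p/2}$. Then $n_i^{1+p/2}WSS_i^{-p/2}$ estimates a multiple of $f(\bar x_i)$.

Wong observes that this requires cells of nearly the same shape. He finds that plausible in the plane and unclear in higher dimensions. Yet high dimensions are where true volumes are expensive and a substitute is needed. They also appear to be the worst case, since a relative change of order $1/p$ in $WSS_i$ alters the estimate by a constant factor. It may therefore be asked whether the substitute gets worse or better as $p$ grows.

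On the line, the estimate is justified by Wong (1984). In the plane, most cells of an optimal population partition are nearly regular hexagons (Gruber 2001). In higher dimensions, asymptotic congruence of optimal cells is a conjecture of Gersho (1979). Gruber (2004) and Graf, Luschgy and Pagès (2012) bound individual optimal cells, with constants depending on $p$. The bounds of Zador (1982) determine the optimal mean squared radius within a factor $1+O(1/p)$, and Ordentlich (2025) shows that random lattices reach this accuracy. For Poisson centres, the cell volumes become equal as $p\to\infty$ (Alishahi and Sharifitabar 2008).

These multivariate results concern global optima or particular random constructions, whereas a clustering algorithm returns a local optimum. For local search by swapping centres, Kanungo et al. (2004) give a constant factor guarantee on arbitrary data, and examples in which the factor approaches 9. Raised to the power $p/2$, such a factor is exponentially large.

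It is shown here that optimality under single swaps is enough to make the limiting error of Wong's estimate tend to zero as $p\to\infty$. For most cells,
$$\text{volume}\approx e^{\gamma}\omega_p\,(WSS_i/n_i)^{p/2},$$
where $\omega_p$ is the volume of the unit ball and $\gamma$ is Euler's constant. At a swap optimum, inserting a centre gains no more than deleting one loses. We bound the average loss from above and the average gain from below. The two bounds nearly coincide, and this forces most cells to have the same radial profile.

Section 2 describes the algorithm and states the main theorem. Section 3 treats infinite stationary sets of centres, and Section 4 passes to the sample. The consequence for high density clusters is in Section 5. Section 6 gives examples and the limits of the results.

## 2. THE HYBRID ALGORITHM WITH SWAPS

The following assumptions are made throughout.

**(A)** The dimension $p\ge2$ is fixed. The density $f$ is continuous and positive on a compact convex set $\Omega$ with nonempty interior, and vanishes elsewhere. The number $k=k_N$ satisfies $k\to\infty$ and $k\log N/N\to0$.

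The letter $C$ denotes absolute constants, and $K$ denotes constants depending on $p$, $f$ and $\Omega$. Both may change from line to line. The volume of a set $V$ is $|V|$, and $d(x,S)$ is the distance from $x$ to $S$.

### 2.1 The K-means step

For a finite set $S$, put $W(S)=N^{-1}\sum_l d(x_l,S)^2$. Let $W^*$ be its minimum over sets of $k$ points. A partition of the sample with distinct cluster means $S=\{\bar x_1,\dots,\bar x_k\}$ is *swap-optimal* if

1. every observation belongs to a cluster whose mean is nearest to it;
2. replacing one point of $S$ by one observation never reduces $W(S)$.

The move in condition 2 is that of the J-means method (Hansen and Mladenović 2001). A swap-optimal partition is reached by alternating k-means steps and swaps until neither helps. Every global optimum is swap-optimal.

Let $V_i$ be the Voronoi cell of $\bar x_i$ in $\Omega$. Define
$$\hat f_i=\frac{n_i^{1+p/2}}{e^\gamma\omega_p\,N\,WSS_i^{p/2}},\qquad \hat f(x)=\hat f_i\quad(x\in V_i),$$
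and put $\beta_p=2(p+2)^2/\{p(p+1)\}$.

**Theorem 1:** Assume (A). With probability one, every sequence of swap-optimal partitions satisfies
$$\limsup_{N\to\infty}\ \frac1k\sum_{i=1}^k\left|\frac{|V_i|}{e^\gamma\omega_p(WSS_i/n_i)^{p/2}}-1\right|\le Cp^{-1/5},\tag{2.1}$$
$$\limsup_{N\to\infty}\int_\Omega|\hat f-f|\le Cp^{-1/5},\tag{2.2}$$
$$\limsup_{N\to\infty}\frac{W(S)}{W^*}\le\min\left\{\frac{p+2}{p}\,\beta_p^{2/p},\ 1+Cp^{-6/5}\right\}.\tag{2.3}$$

The first bound in (2.3) is below $1.46$ for $p=10$ and below $1.035$ for $p=100$. The second tends to one even after it is raised to the power $p/2$.

### 2.2 The Single linkage step

Theorem 1 allows a small proportion of exceptional cells, to which single linkage is sensitive. Choose $m=m_N\to\infty$ with $m=o(k)$. Take the smallest closed ball about $\bar x_i$ containing at least $m$ means, and let $\tilde f_i$ be a median of the $\hat f_j$ for the means in that ball.

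Following Wong, call clusters $i$ and $j$ *connected* if every other mean is farther than $\bar x_i$ from the midpoint $(\bar x_i+\bar x_j)/2$. Give connected pairs the distance $1/\min(\tilde f_i,\tilde f_j)$, and other pairs infinite distance. Single linkage then produces a tree $T_N$ of subsets of the sample.

## 3. THE SHAPE OF SWAP-OPTIMAL CELLS

For a convex body $V$ with a marked point $c$, define
$$\tau^2=\frac1{|V|}\int_V|x-c|^2dx,\qquad \kappa=\frac{|V|}{e^\gamma\omega_p\tau^p}.$$
A ball about $c$ minimizes $\tau$ for given volume. Hence
$$0<\kappa\le e^{-\gamma}(1+2/p)^{p/2}<2.\tag{3.1}$$

Let $\Lambda\subset\mathbb R^p$ be a random set whose law is translation invariant. Assume that its points are separated by a fixed positive distance, and that $d(x,\Lambda)$ is bounded by a fixed constant. Choose the unit of length so that the intensity $\rho$ satisfies $\rho\omega_p=1$.

A *mark* of $c\in\Lambda$ is a measurable function $g_c$ of $\Lambda-c$. Write $E^0$ for the average over centres, that is, the Palm expectation. It satisfies Campbell's formula
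$$E\sum_{c\in\Lambda}F(c,g_c)=\rho\int E^0F(x,g)\,dx\qquad(F\ge0).$$

Let $V_c$ be the Voronoi cell of $c$. Its *profile* $h_c(u)$ is the fraction of the sphere of radius $u^{1/p}$ about $c$ that lies in $V_c$. The profile is nonincreasing, and polar coordinates give
$$\rho\int_{V_c}\phi(|x-c|^p)\,dx=\int_0^\infty\phi(u)h_c(u)\,du.\tag{3.2}$$
In particular, $U=d(0,\Lambda)^p$ has density $E^0h(u)\le1$.

The gain from inserting $y$ and the loss from deleting $c$ are
$$G(y)=\int\big(d(x,\Lambda)^2-|x-y|^2\big)_+dx,\qquad L_c=\int_{V_c}\big(d(x,\Lambda\setminus\{c\})^2-|x-c|^2\big)dx.$$

**Proposition:** Suppose that $EG(0)\le\mu\le E^0L$ for a constant $\mu$. Put $a=EU^{2/p}$ and $b=(p+2)\rho\mu/2$. Then
$$a\ge\frac p{p+2},\qquad a^{1+p/2}\le b\le\beta_pa,\tag{3.3}$$
$$E^0\int_0^\infty|h(u)-e^{-u}|\,du\le Cp^{-2/9},\tag{3.4}$$
$$|b-1|+p\left|a-1+\frac{2\gamma}p\right|+E^0\big[(1+\rho|V|)\,|\kappa-1|\big]\le Cp^{-1/5}.\tag{3.5}$$

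The proof occupies the rest of this section, where all $O$-terms have absolute constants.

### 3.1 The loss from deleting a centre

By stationarity,
$$\rho\,EG(0)=\rho\int E\big(U^{2/p}-|x|^2\big)_+dx=\frac2{p+2}EU^{1+2/p}.$$

For almost every $x$ there is a unique nearest centre $c=c(x)$, and the ray from $c$ through $x$ leaves $V_c$ at a point $x^*$ interior to a facet. Let $c'=c'(x)$ be the centre across that facet. Write $x=c+(1-\eta)(x^*-c)$. The function $z\mapsto|z-c'|^2-|z-c|^2$ is affine and vanishes at $x^*$, so
$$|x-c'|^2-|x-c|^2=\eta\,|c-c'|^2.$$

For $x$ uniform in the pyramid with apex $c$ over this facet, $(1-\eta)^p$ is uniform on $(0,1)$ and independent of $x^*$. Thus $\eta$ has mean $1/(p+1)$, and $(1-\eta)^2$ has mean $p/(p+2)$. Also $|c-c'|\le2|x^*-c|$.

Put $J=E|c(0)-c'(0)|^2$ and $a'=E|c'(0)|^2$. When $c$ is deleted, each pyramid may be assigned to its own $c'$. Summing over pyramids and applying Campbell's formula gives
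$$\rho E^0L\le a'-a=\frac J{p+1},\qquad J\le\frac{4(p+2)}p\,a.$$
With Jensen's inequality, it follows that
$$a^{1+p/2}\le EU^{1+2/p}\le b\le\frac{p+2}{2(p+1)}J\le\beta_pa.\tag{3.6}$$
Since the density of $U$ is at most one, $a\ge\int_0^1u^{2/p}du=p/(p+2)$. This proves (3.3).

Now $\beta_p<6$ and $a\le\beta_p^{2/p}$. Hence $a$ and $a'$ are $1+O(1/p)$, and $1/4\le b\le36$. For bounded $p$, (3.4) and (3.5) therefore hold on enlarging $C$. From here on, $p$ is assumed larger than a suitable absolute constant.

The bound $J\le4+O(1/p)$ must be improved by a factor of two. We regard $c(x)$ and $c'(x)$ as two descriptions of $x$. If they were too far apart, their midpoint would locate $x$ more accurately than their entropies allow. This adapts the converse of Ozarow (1980) for multiple description coding.

**Lemma 1:** Under the hypothesis of the Proposition, $J\le2+C(\log p/p)^{1/2}$.

**Proof:** Put $t=(\log p/p)^{1/2}$. Let $X$ be independent of $\Lambda$, with independent $N(0,t/p)$ coordinates. Write $c=c(X)$, $c'=c'(X)$ and $\bar c=(c+c')/2$. By stationarity, $(c-X,c'-X)$ is independent of $X$ and has the law of $(c(0),c'(0))$. Therefore
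$$E|c|^2=a+t,\qquad E|c'|^2=a'+t,\qquad M:=E|\bar c-X|^2=\frac{a+a'}2-\frac J4.$$
For $\theta=t/(t+M)$, independence also gives $E|X-\theta\bar c|^2=tM/(t+M)$.

Shannon's bound for a normal source (Cover and Thomas 2006, Chapter 10) states that if $\hat X$ is a function of a discrete variable $Y$, then the entropy of $Y$ is at least $(p/2)\log(t/E|X-\hat X|^2)$. Given $\Lambda$, the pair $(c,c')$ is discrete. Applying the bound conditionally, and then Jensen's inequality, yields
$$\operatorname{Ent}(c,c'\mid\Lambda)\ge\frac p2\log(1+t/M).$$

Let $\phi$ be the centred normal density with independent coordinates of variance $(a+t)/p$. Compare the conditional law of $c$ with the law on $\Lambda$ proportional to $\phi$. Relative entropy is nonnegative and $E\sum_{z\in\Lambda}\phi(z)=\rho$, so
$$\operatorname{Ent}(c\mid\Lambda)\le-E\log\phi(c)+E\log\sum_{z\in\Lambda}\phi(z)\le\frac p2\log\frac{2\pi e(a+t)}p+\log\rho.$$
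Stirling's formula gives $\rho=1/\omega_p\le C\sqrt p\,(p/2\pi e)^{p/2}$. The right side is thus at most $(p/2)\log(1+t)+C\log p$. The same bound holds for $c'$.

By subadditivity of entropy,
$$1+t/M\le(1+t)^2e^{Ct^2}\le1+2t+Ct^2.$$
Hence $M\ge1/2-Ct$, and $J=2(a+a')-4M\le2+Ct$. ∎

Lemma 1 and (3.6) give
$$(EU)^{1+2/p}\le b\le1+C(\log p/p)^{1/2}.\tag{3.7}$$

### 3.2 The room for inserting a centre

The next lemma is a one-sided relative of the inequality of Šidák (1967). The role of centring in such inequalities is shown by Nakamura and Tsuji (2025), and centring by exponential tilts of truncated normal laws is used by Mulgund (2026). We give a direct proof of the form needed. It uses the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave.

Let $Z$ be standard normal in $\mathbb R^p$. Let $\varphi$ and $\Phi$ be the univariate standard normal density and distribution function.

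**Lemma 2:** Let $H_j$ be countably many half-spaces with $q_j=P(Z\in H_j)\le q\le1/50$. Then
$$P\Big(Z\notin\bigcup_jH_j\Big)\ge\exp\Big\{-(1+C\sqrt q)\sum_jq_j\Big\}.$$

**Proof:** For a convex body $D$ with $0$ in its interior, put
$$\Psi(D)=\min_{w\in\mathbb R^p}\log E\big[e^{\langle w,Z\rangle}1_D(Z)\big].$$
The minimum is attained, and the corresponding tilted law on $D$ has mean zero. Also $\Psi(D)\le\log P(Z\in D)$, with equality when $D=-D$.

Fix a unit vector $n$. For $t>0$, put $D_t=D\cap\{z:\langle z,n\rangle\le t\}$ and $\psi(t)=\Psi(D_t)$. For each $w$, the function $F_w(t)=\log E[e^{\langle w,Z\rangle}1_{D_t}(Z)]$ is concave by Prékopa's theorem. So $\psi$ is concave. It equals $\Psi(D)$ for large $t$.

Let $t\ge2$ be a point of differentiability of $\psi$, with minimizer $w$. Let $g$ be the density of $\langle Z,n\rangle$ under the tilted law on $D_t$. Since $\psi\le F_w$ with equality at $t$,
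$$\psi'(t)\le F_w'(t+)\le F_w'(t-)=g(t-).$$
The density $g$ has mean zero, and $g/\varphi$ is log-concave.

Put $v=2\varphi(t)$, and consider the density $g_0(x)=\varphi(x-v)/\Phi(t-v)$ on $x\le t$. Since $tv<0.22$ and $\Phi(t-v)>0.97$,
$$g_0(t)\le\varphi(t)e^{tv}/\Phi(t-v)<v.$$
Its mean $v-g_0(t)$ is therefore positive.

The ratio $g/g_0$ is log-concave, so $\{g>g_0\}$ is an interval. If $g(t-)>g_0(t)$, this interval extends to $t$. Then $g-g_0$ changes sign once, from negative to positive, and $g$ has a larger mean than $g_0$. This is impossible. Hence
$$\psi'(t)\le g_0(t)\le\varphi(t)\big\{1+C\sqrt{1-\Phi(t)}\big\}.$$

Each $H_j$ lies at distance more than 2 from the origin. Integrating the last inequality shows that removing the interior of $H_j$ from $D$ lowers $\Psi$ by at most $(1+C\sqrt q)q_j$. Start with a ball about the origin and remove finitely many half-spaces in turn. Then let the radius, and finally the number of half-spaces, tend to infinity. ∎

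We apply this to partial coverings by balls, a subject going back to Erdős, Few and Rogers (1964). The radii must be allowed to depend on the cells.

**Lemma 3:** For any marks $u_c\in[1/p,p]$,
$$P\big(|c|^p>u_c\text{ for all }c\in\Lambda\big)\ge\exp(-E^0u)-C\zeta,\qquad\text{where }\zeta=(\log p)^{3/2}p^{-1/2}.$$

**Proof:** Put $r_c=u_c^{1/p}=1+O(\log p/p)$, and
$$\sigma=10\sqrt{\log p}/p,\qquad p'=p-2\sqrt{p\log p},\qquad s=\sigma^2p'.$$
Take $Z$ independent of $\Lambda$. The moment generating function of $\chi^2_p$ gives $P(|Z|^2<p')\le1/p$, and $Ee^{\theta(|Z|^2-p)}\le e^{2p\theta^2}$ for $0\le\theta\le1/4$. Define the half-spaces
$$H_c=\{z:|\sigma z-c|^2\le r_c^2+\sigma^2(|z|^2-p')\}=\{z:2\sigma\langle z,c\rangle\ge|c|^2-r_c^2+s\}.$$
By stationarity, the probability in the lemma equals $P(|\sigma Z-c|>r_c\text{ for all }c)$. This is at least $P(Z\notin\bigcup H_c)-1/p$.

Let $q_c=P(Z\in H_c\mid\Lambda)$ and $\lambda=\sum_cq_c$. Put $\theta_c=p\sigma^2/(2r_c^2)=O(\log p/p)$. Campbell's formula gives
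$$E\lambda=E^0E_Z\big(r^2+\sigma^2(|Z|^2-p')\big)_+^{p/2}\le E^0\big[u\,E_Ze^{\theta(|Z|^2-p')}\big]\le(1+C\zeta)E^0u.$$

Let $\mathcal A$ be the event that $|c|^2\ge r_c^2-s/2$ for all $c$. Since $ps\sim100\log p$,
$$1-P(\mathcal A)\le E^0(r^2-s/2)^{p/2}\le pe^{-ps/5}\le1/p.$$
On $\mathcal A$, the distance of $H_c$ from the origin is $(|c|^2-r_c^2+s)/(2\sigma|c|)$. This expression increases with $|c|$, so it is at least $s/(4\sigma r_c)\ge2\sqrt{\log p}$. Hence $q_c\le p^{-2}$ for all $c$.

Lemma 2 and Jensen's inequality now give
$$P\Big(Z\notin\bigcup H_c\Big)\ge Ee^{-(1+C/p)\lambda}-1/p\ge e^{-(1+C\zeta)E^0u}-1/p.$$
Finally, $e^{-(1+y)x}\ge e^{-x}-y$ for $x,y\ge0$. ∎

### 3.3 The profile of a cell

**Proof of (3.4):** Put $\delta=p^{-2/9}$, so that $\zeta\log p\le C\delta^2$. Let $\mathcal I=[1/p,\log p]$ and $\bar F(u)=P(U>u)$. Lemma 3 with constant marks gives $\bar F(u)\ge e^{-u}-C\zeta$ on $\mathcal I$. Hence $EU\ge1-C\delta^2$. Together with (3.7), this shows that
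$$|EU-1|+|b-1|\le C\delta^2,\qquad\int_{\mathcal I}\big(\bar F(u)-e^{-u}\big)du\le C\delta^2.\tag{3.8}$$
Since $\bar F$ is nonincreasing, we also have
$$\bar F(\log p)\le EU-\int_{1/p}^{(\log p)-1}\bar F(u)\,du\le C\delta^2.\tag{3.9}$$

Fix $u\in\mathcal I$, and call a centre *large* if $h_c(u+\delta)>e^{-u}$. Let $\alpha$ be the proportion of large centres. Give them the mark $u+\delta$, and give the others the mark $u$. The event in Lemma 3 then has probability at least $e^{-u}(1-\alpha\delta)-C\zeta$.

Consider also the event that $c(0)$ is large and $u<U\le u+\delta$. By (3.2) and the monotonicity of $h$, its probability is at least $\delta E^0[h(u+\delta)1_{\rm large}]$. The two events are disjoint, and both imply $U>u$. Adding their probabilities gives
$$\delta\,E^0\big(h(u+\delta)-e^{-u}\big)_+\le\bar F(u)-e^{-u}+C\zeta.$$

Integrate over $\mathcal I$, using (3.8) and $e^{-u}-e^{-u-\delta}\le\delta e^{-u}$. The integral of $E^0(h(u)-e^{-u})_+$ over $\mathcal I+\delta$ is then at most $C\delta$. The range to the left contributes at most $2\delta$. The range to the right contributes at most $\bar F(\log p)$, which is bounded in (3.9).

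Finally, $E^0\int h=1=\int e^{-u}du$. So the positive and negative parts of $h(u)-e^{-u}$ have the same mean integral, and (3.4) follows. ∎

**Proof of (3.5):** The bound on $b$ is in (3.8). Put
$$\ell(u)=\frac p2(u^{2/p}-1),\qquad\Delta(u)=E^0|h(u)-e^{-u}|.$$
Then $|\ell(u)|\le|\log u|\max(1,u^{2/p})$. Use $\Delta\le1$ on $(0,1/p)$, the bound (3.4) on $[1/p,p]$, and $\int u\Delta(u)\,du\le EU+1\le C$ on $(p,\infty)$. This gives
$$\int|\ell|\,\Delta\le C\delta\log p+C(\log p)/p\le Cp^{-1/5}.$$

Let $y_c=\int h_c=\rho|V_c|$ and $y'_c=\int\ell h_c$. Since
$$\int_0^\infty\ell(u)e^{-u}du=\frac p2\{\Gamma(1+2/p)-1\}=-\gamma+O(1/p),$$
we obtain
$$E^0\big(|y-1|+|y'+\gamma|\big)\le Cp^{-1/5}.\tag{3.10}$$
The bound on $a$ follows, because $a=1+(2/p)E^0y'$.

By (3.2), $\tau^2=1+2y'/(py)$, and so
$$\kappa=e^{-\gamma}y\,\{1+2y'/(py)\}^{-p/2}.$$
When $|y-1|+|y'+\gamma|\le1/2$, this formula gives
$$|\kappa-1|\le C\big(|y-1|+|y'+\gamma|+1/p\big).$$
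Otherwise the same inequality follows from $|\kappa-1|\le1$, which holds by (3.1). Also $y|\kappa-1|\le|\kappa-1|+|y-1|$. Now (3.10) completes the proof. ∎

## 4. PASSAGE TO THE SAMPLE

Let $P_N$ be the empirical measure and $P_f$ the population measure. Put $\eta_N=(k\log N/N)^{1/(2p+4)}$, which tends to zero. Divide space into cubes of side $\eta_Nk^{-1/p}$. At most $KN$ of them meet $\Omega$. For each such cube $D$, Bernstein's inequality gives
$$P\big(|P_N(D)-P_f(D)|>\eta_N|D|\big)\le2\exp\big(-\eta_N^{-(p+2)}\log N/K\big).$$
By the Borel–Cantelli lemma, almost surely, for all large $N$,
$$|P_N(D)-P_f(D)|\le\eta_N|D|\quad\text{for all these cubes.}\tag{4.1}$$

Fix a sample sequence with this property, and any sequence of swap-optimal partitions. By convexity, the part of $\Omega$ within distance $r\le\operatorname{diam}\Omega$ of any of its points contains a ball of radius $r/K$. In particular, every point of $\Omega$ is within $o(k^{-1/p})$ of an observation.

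Let $\mu_N=\min_{c\in S}\{W(S\setminus\{c\})-W(S)\}$. Deleting a centre can only increase the gain from inserting another. Condition 2 therefore implies
$$W(S)-W(S\cup\{x_l\})\le\mu_N\quad\text{for all }l.\tag{4.2}$$

The next lemma uses a comparison of insertions and deletions that is familiar for optimal quantizers (Gruber 2004; Graf, Luschgy and Pagès 2012).

**Lemma 4:** For large $N$, the means are at least $k^{-1/p}/K$ apart, $r_N:=\max_{x\in\Omega}d(x,S)\le Kk^{-1/p}$, and $1/K\le k^{1+2/p}\mu_N\le K$.

**Proof:** Comparing volumes gives $r_N\ge k^{-1/p}/K$. Some observation is at distance at least $3r_N/4$ from $S$. Inserting it saves at least $3r_N^2/16$ for every observation within $r_N/4$ of it. By (4.1) and (4.2), $\mu_N\ge r_N^{p+2}/K$.

Let $d_i$ be the distance from $\bar x_i$ to the nearest other mean. Assigning all of cluster $i$ to that mean shows that $\mu_N\le(n_i/N)d_i^2$. More than half of the clusters have $n_i/N\le3/k$. The open balls of radii $d_i/2$ about the means are disjoint, so more than half have $d_i\le Kk^{-1/p}$. Hence $\mu_N\le Kk^{-1-2/p}$, and then $r_N\le Kk^{-1/p}$.

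Now (4.1) gives $n_i/N\le K/k$ for every $i$. Thus $d_i^2\ge N\mu_N/n_i\ge k^{-2/p}/K$. ∎

Each $V_i$ is therefore convex, with inradius and diameter of order $k^{-1/p}$. The cubes meeting its boundary have total volume $o(1/k)$. Let $\tau_i$ and $\kappa_i$ refer to $(V_i,\bar x_i)$. By (4.1) and the uniform continuity of $f$, uniformly in $i$,
$$\frac{n_i}N=(1+o(1))f(\bar x_i)|V_i|,\qquad\frac{WSS_i}{n_i}=(1+o(1))\tau_i^2,\qquad\frac{\hat f_i}{f(\bar x_i)}=\kappa_i+o(1).\tag{4.3}$$

Call convex sets $Q=Q_N\subset\Omega$ *windows* if their diameters tend to zero and their inradii, multiplied by $k^{1/p}$, tend to infinity. Let $k_Q$ be the number of means in $Q$, and let $f_Q$ be the average of $f$ on $Q$. Define $R_Q$, $a_Q$, $b_Q$ and $e_Q$ by
$$k_Q\omega_pR_Q^p=|Q|,\qquad a_Q=\frac{\int_Qd(x,S)^2dx}{|Q|R_Q^2},\qquad b_Q=\frac{(p+2)\mu_N}{2\omega_pf_QR_Q^{p+2}},$$
$$e_Q=\sum_{\bar x_i\in Q}\left(\frac1{k_Q}+\frac{|V_i|}{|Q|}\right)|\kappa_i-1|.$$

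**Lemma 5:** For any sequence of windows, $(a_Q,b_Q,e_Q)$ is bounded for large $N$. Each limit point equals $\big(a,b,E^0[(1+\rho|V|)|\kappa-1|]\big)$ for some $\Lambda$ and $\mu$ satisfying the hypotheses of the Proposition.

**Proof:** Since $Q$ is convex with large inradius, the points within $O(k^{-1/p})$ of $\partial Q$ occupy volume $o(|Q|)$. Lemma 4 then shows that $R_Q$ is of order $k^{-1/p}$, and gives boundedness.

Take $\xi_N$ uniform on $Q$, and put $\Lambda_N=(S-\xi_N)/R_Q$. Sets with a given minimum separation form a compact space under local convergence. From any subsequence we may thus extract one along which $\Lambda_N\to\Lambda$ in law and $\mu_N/(f_QR_Q^{p+2})\to\mu$. The boundary estimate shows that $\Lambda$ is stationary. It also shows that $d(\xi_N,\partial Q)/R_Q\to\infty$ in probability, so $d(x,\Lambda)\le K$ for all $x$.

Under these separation and covering bounds, the quantities $d(0,\Lambda)$, $G(0)$, $L_c$, $|V_c|$ and $\kappa_c$ are bounded. They depend only on centres within a bounded distance, and they are continuous under local convergence.

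By (4.1), away from $\partial\Omega$, the sample gains and losses in the window, divided by $f_QR_Q^{p+2}$, differ by $o(1)$ from the integrals $G$ and $L$ for $\Lambda_N$. There is an observation within $o(R_Q)$ of $\xi_N$. Hence (4.2) and the definition of $\mu_N$ give, in the limit, $G(0)\le\mu\le L_c$ for all $c\in\Lambda$, almost surely.

Let $w\ge0$ be continuous, with compact support and integral one. For bounded numbers $g_i$ attached to the means, the boundary estimate gives
$$E\sum_iw\Big(\frac{\bar x_i-\xi_N}{R_Q}\Big)g_i=\frac1{\omega_pk_Q}\sum_{\bar x_i\in Q}g_i+o(1).$$
Taking $g_i=1$ shows that $\rho\omega_p=1$. Taking $g_i=\{1+|V_i|/(\omega_pR_Q^p)\}|\kappa_i-1|$ identifies the limit of $e_Q$. Finally, $a_Q=E\,d(0,\Lambda_N)^2\to a$ and $b_Q\to b$. ∎

**Proof of Theorem 1:** Partition $\Omega$ into the Voronoi regions of a maximal $k^{-1/(2p)}$-separated subset of $\Omega$, breaking ties in a fixed order. These regions are windows. Apply Lemma 5 to the worst region for each $N$. It follows that $(a_Q,b_Q,e_Q)$ satisfies the bounds (3.3) and (3.5) up to $o(1)$, uniformly over the regions. Therefore
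$$\frac1k\sum_i|\kappa_i-1|\le\sum_Q\frac{k_Q}k\,e_Q\le Cp^{-1/5}+o(1),$$
and (2.1) follows from (4.3). Likewise,
$$\int_\Omega|\hat f-f|=\sum_if(\bar x_i)|V_i||\kappa_i-1|+o(1)\le\sum_Qf_Q|Q|\,e_Q+o(1),$$
which gives (2.2).

For (2.3), note that
$$k\omega_p=\sum_Q|Q|R_Q^{-p},\qquad W(S)=(1+o(1))\sum_Qf_Q|Q|a_QR_Q^2.$$
The product $f_Qb_QR_Q^{p+2}$ is the same for all regions. Put $I=\int f^{p/(p+2)}$, and let $\langle\cdot\rangle$ denote the average over regions with weights proportional to $|Q|f_Q^{p/(p+2)}$. Eliminating $R_Q$ gives
$$\frac{(k\omega_p)^{2/p}\,W(S)}{I^{1+2/p}}=\big\langle b_Q^{p/(p+2)}\big\rangle^{2/p}\big\langle a_Qb_Q^{-2/(p+2)}\big\rangle+o(1).\tag{4.4}$$

The inequalities (3.3) imply $ab^{-2/(p+2)}\le1$ and $b^{p/(p+2)}\le\beta_p$. So (4.4) is at most $\beta_p^{2/p}+o(1)$. It is at least $p/(p+2)+o(1)$, by the lower bound on $a$ and the convexity of $x^{-2/p}$. By (3.5), it is within $Cp^{-6/5}+o(1)$ of $1-2\gamma/p$.

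All three statements apply equally to a globally optimal partition. Dividing proves (2.3). ∎

## 5. APPROXIMATE CONSISTENCY FOR HIGH DENSITY CLUSTERS

Let $T_N$ be the tree of Section 2.2, built on any sequence of swap-optimal partitions.

**Theorem 2:** There is an absolute constant $C_0$ with the following property. Assume (A), and suppose that $p$ is so large that $\varepsilon=C_0p^{-1/5}<1/2$. Let $A$ and $B$ be high density clusters on which $f\ge\lambda>0$, lying in different components of $\{f\ge(1-2\varepsilon)\lambda\}$. Then almost surely, for all large $N$, there are disjoint $A_N,B_N\in T_N$ containing all the observations in $A$ and in $B$, respectively.

**Proof:** By Lemma 4, the ball defining $\tilde f_i$ has radius of order $(m/k)^{1/p}$. Its intersection with $\Omega$ is therefore a window. By Lemma 5, (3.5) and (4.3), the average of $|\hat f_j/f(\bar x_i)-1|$ over this window is at most $C_1p^{-1/5}+o(1)$, uniformly in $i$, for an absolute constant $C_1$. Take $C_0=4C_1$. Markov's inequality gives, for large $N$,
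$$\max_i|\tilde f_i/f(\bar x_i)-1|\le3\varepsilon/4.\tag{5.1}$$
Cut the tree at density level $(1-\varepsilon)\lambda$. Call a mean *retained* if $\tilde f_i$ is at least this level. By (5.1), all means within $o(1)$ of $A\cup B$ are retained.

If $i$ and $j$ are not connected, there is a third mean with
$$|\bar x_i-\bar x_l|^2+|\bar x_l-\bar x_j|^2\le|\bar x_i-\bar x_j|^2.$$
By induction on distance, any two means are joined by a chain of connected pairs whose squared lengths sum to at most their squared distance. If their cells touch, this sum is at most $4r_N^2$. Every link has length at least $k^{-1/p}/K$, so the chain has total length $O(k^{-1/p})$.

Since $A$ is connected, any two closed cells meeting $A$ are joined by a sequence of touching cells that meet $A$. The corresponding chains use only retained means. All observations in $A$ thus lie in one cluster $A_N$ at the chosen level. The same holds for $B$.

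By (5.1), every retained mean satisfies
$$f(\bar x_i)\ge\frac{1-\varepsilon}{1+\varepsilon}\,\lambda>(1-2\varepsilon)\lambda.$$
Connected means are at most $2r_N$ apart. By uniform continuity, the segment between two connected retained means lies in $\{f\ge(1-2\varepsilon)\lambda\}$ for large $N$. So does the segment from a point of $A\cup B$ to a nearest mean. If $A_N=B_N$, these segments would join $A$ to $B$ within that set, contrary to hypothesis. ∎

Nearest neighbour methods can recover the cluster tree without a condition on the depth of the valleys (Chaudhuri et al. 2014). The point of Theorem 2 is that it uses only the counts, means and sums of squares of a local optimum.

## 6. EXAMPLES AND LIMITATIONS

The following calculations of $\kappa$ show what the hypotheses and the constant $e^\gamma$ accomplish.

1. *Cubes.* Divide a uniform population on a cube into equal subcubes. This partition satisfies the population form of condition 1. Every cell has
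$$\kappa=\frac{(12/p)^{p/2}}{e^{\gamma}\omega_p}\sim e^{-\gamma}\sqrt{\pi p}\,\Big(\frac6{\pi e}\Big)^{p/2},$$
which tends to zero exponentially. Condition 1 alone therefore cannot give the conclusion of the Proposition.

2. *Balls.* Here $\kappa\to e^{1-\gamma}\approx1.53$. Treating swap-optimal cells as balls would thus underestimate the density by this factor in high dimensions. A ball has a step function as its profile, whereas (3.4) gives the exponential profile associated with Poisson centres.

3. *Good lattices.* The second moments in Conway and Sloane (1999, Chapter 21) give $\kappa\approx1.11$ for the hexagonal lattice, $1.17$ for the body-centred cubic lattice, and $1.28$ for $E_8$. The limiting constant should not be expected to be accurate in small dimensions.

The theorems let $N\to\infty$ with $p$ fixed, and give no bound on the sample size required. The absolute constants have not been evaluated, and the exponents are not claimed to be sharp. Exact consistency in a fixed dimension is not proved. The results concern the estimate from a single cell, and do not cover Wong's pooled estimate for two adjoining cells.
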